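# Second order minimax estimation of a median on shrinking neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second order term of the minimax mean squared error (MSE), over all estimators, for the median of an unknown distribution on thinned-out gross error neighborhoods of radius $r/\sqrt n$, with $r>0$ fixed. The ideal distribution satisfies the smoothness and moment hypotheses of Ruckdeschel (2010a) with fixed constants. At the median, its density is at least $f_*$ and has a quadratic Taylor expansion with remainder at most $L|x|^\beta$, $\beta>2$. Then $n$ times the minimax MSE is
$$\frac{1+r^2}{4f_*^2}-(C+o(1))\,n^{-1/(\beta+1)},$$
with an explicit $C=C(\beta,L,r)>0$. The sample median attains only the first term. A corrected Huber estimator with two bandwidths, tuned to $r,\beta,L,f_*$, attains both. Any gain of this order at one positive radius forces a loss against the sample median at all sufficiently large radii.

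## 1 Motivation/introduction

### 1.1 An expansion as starting point

Ruckdeschel (2010a) expands the maximal MSE of the sample median on gross error neighborhoods of radius $r/\sqrt n$, from which samples with too many outliers are removed. Let $f_0$ and $f_1$ be the value and slope of the ideal density at its median. For odd $n$ the expansion begins
$$n\,\mathrm{maxMSE}=\frac1{4f_0^2}\Big\{1+r^2+\frac r{\sqrt n}\Big(2(1+r^2)+\frac{r^2+3}{2}\frac{|f_1|}{f_0^2}\Big)+O(n^{-1})\Big\}.\tag{1.1}$$
The hypotheses are a quadratic Taylor expansion of the density at the median, a finite absolute moment of some positive order, and finite Fisher information. The variants of the median that are compared there differ only in terms of order $n^{-1/2}$ and $n^{-1}$. We ask how far below (1.1) an arbitrary estimator can get.

If the ideal distribution is known up to a shift, say normal, a Huber-type estimator already lowers the leading term (Rieder 1994). The sample median, however, uses no such knowledge. We therefore let the ideal distribution range over the class described by the hypotheses.

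### 1.2 Description of the main result and discussion

For the class $\mathcal F$ and the maximal risk $R_n$ of Section 1.3, with $\beta>2$ and fixed $r>0$, we prove
$$\inf_T R_n(T,r)=\frac{1+r^2}{4f_*^2}-(1+o(1))\,\Gamma_n,\tag{1.2}$$
where
$$\Gamma_n=\frac16\Big(\frac{\beta-1}{\beta+1}\Big)^{\frac{\beta-1}{\beta+1}}\big(L^2r^{2\beta}n\big)^{-\frac1{\beta+1}}.\tag{1.3}$$
So the leading term of (1.1) cannot be improved on this class. Its correction of order $n^{-1/2}$ can be replaced by a negative term of larger order, and (1.3) is the exact limit of this improvement.

We also prove a lower bound for two radii at once. It shows that an estimator attaining (1.2) at radius $r$ has a larger maximal risk than the sample median at every radius above $2r$.

Without contamination, it is classical that smoothing improves sample quantiles at second order; see Reiss (1980), Falk (1984) and, more recently, Fernandes, Guerre and Horta (2019). For a density of smoothness $\beta$, balancing the variance reduction against the squared bias gives a gain of order $n^{-1/(2\beta+1)}$. By (1.2), no estimator has a gain of that order once $r>0$. Second order minimax bounds over all estimators were obtained for other uncontaminated problems by Golubev and Levit (1996) and Dalalyan, Golubev and Tsybakov (2006). On shrinking neighborhoods, Ruckdeschel (2010b) optimizes at second order among M-estimators for a known ideal distribution.

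Several ingredients are borrowed.

- Classes defined by a Taylor remainder go back to Sacks and Ylvisaker (1978).
- Our larger bandwidth has the order that is optimal for density estimation under contamination (Liu and Gao 2018).
- Combining two bandwidths to cancel a bias is the idea of Schucany and Sommers (1977).
- The lower bound uses the pattern of Huber's (1965) least favorable pairs, the hardest subfamily idea of Donoho and Liu (1991), and the van Trees argument (Gill and Levit 1995).

### 1.3 Setup

Fix $\beta>2$, positive numbers $L,f_*,\delta$, a window $0<x_0<1/(2f_*)$, and a bound $B>\max\{f_*,(2f_*)^{-\delta}\}$. Let $\mathcal F$ consist of all distributions $F$ with density $f$ and median $\theta=\theta(F)$ such that, for some $f_0\in[f_*,B]$ and $f_1,f_2\in[-B,B]$,
$$\big|f(\theta+x)-f_0-f_1x-\tfrac12f_2x^2\big|\le L|x|^\beta\quad(|x|\le x_0),\qquad \int|x-\theta|^\delta\,F(dx)\le B.\tag{1.4}$$
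This is the smoothness and moment assumption behind (1.1), with the constants named. The restrictions on $x_0$ and $B$ ensure that $\mathcal F$ contains a uniform distribution with $f_0=f_*$.

At radius $s\ge0$ we observe
$$X_i=(1-U_i)Y_i+U_iV_i,\qquad i=1,\dots,n.$$
The $Y_i$ are i.i.d. with law $F$, the $U_i$ are i.i.d. $\mathrm{Bin}(1,s/\sqrt n)$, and $(V_1,\dots,V_n)$ has an arbitrary joint law. The three vectors are independent. Put $K=\sum U_i$ and fix $\varepsilon_0\in(0,1/2)$. The thinned-out neighborhood $\mathcal Q_n(F,s)$ is the set of laws of the sample conditional on $K\le\varepsilon_0n$.

For an arbitrary, possibly randomized estimator $T$, define
$$R_n(T,F,s)=\sup_{G\in\mathcal Q_n(F,s)}n\,E_G\big(T-\theta(F)\big)^2,\qquad R_n(T,s)=\sup_{F\in\mathcal F}R_n(T,F,s),$$
and the excess over the first order value,
$$\Delta_n(T,s)=R_n(T,s)-\frac{1+s^2}{4f_*^2}.$$
All radii are fixed as $n\to\infty$. We write $\ell=\log n$, and $\Gamma_n$ always refers to the radius $r$.

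### 1.4 Organization of the paper

Section 2 introduces the modified median. Section 3 contains the main theorem and its ramifications for a misspecified radius. Section 4 spells out the case $\beta=3$. All proofs are in the appendix.

## 2 Modification of the sample median

### 2.1 The risk of the unmodified median

Let $M_n$ be the order statistic of rank $m=\lceil n/2\rceil$. As a benchmark, we need a crude version of (1.1) that is uniform over the class.

**Proposition 2.1.** *For each $s\ge0$, uniformly in $F\in\mathcal F$,*
$$R_n(M_n,F,s)=\frac{1+s^2}{4f_0^2}+O(\ell/\sqrt n).$$
*In particular, $\Delta_n(M_n,s)=o(\Gamma_n)$.*

### 2.2 An estimator with two bandwidths

Given $r>0$, put
$$H=\Big(\frac{(\beta+1)\,r}{(\beta-1)L\sqrt n}\Big)^{\frac1{\beta+1}},\qquad h=\frac{(\beta-1)f_*H^2}{(\beta+1)r^2},\qquad\text{so that}\quad \Gamma_n=\frac h{6f_*}.\tag{2.1}$$
Let $\psi(x)=\max\{-1,\min(x/h,1)\}$ be Huber's score at scale $h$.

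Let $k=k_n$ be an odd $C^2$ function with $0\le k\le1$ on $[0,1]$, $k=1$ on $[1/\ell,1-1/\ell]$, and $k=0$ on $[1,\infty)$. Choose it so that $\sup|k'|=O(\ell)$ and $\sup|k''|=O(\ell^2)$. Define $\eta$ by
$$\eta H^2\int_0^1y\,k(y)\,dy=\frac{h^2}6,\qquad\text{so that}\quad\eta\sim\frac{h^2}{3H^2}=\frac{(\beta-1)f_*h}{3(\beta+1)r^2}.\tag{2.2}$$
For large $n$ we have $\eta<1$. The function
$$\Psi(t)=\sum_{i=1}^n\psi(X_i-t)+\eta\sum_{i=1}^nk\Big(\frac{X_i-M_n}H\Big)\tag{2.3}$$
is then continuous and nonincreasing, and it changes sign. Let $\hat t$ be the midpoint of its zero set. Our estimator $T_n$ is the point of $[M_n-h,M_n+h]$ closest to $\hat t$.

### 2.3 Connection to the estimation of the slope

The following heuristic explains the exponent and is not used in the proofs.

Smoothing the sign function at scale $h$ lowers the standardized variance by a multiple of $h$. It also creates a bias of order $\sqrt n\,h^2f_1$. This bias is added to the contamination bias $r$, so it enters the MSE linearly instead of quadratically.

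The second sum in (2.3) removes this bias by estimating $f_1$. But outliers of total mass $r/\sqrt n$ can conceal a slope of order $H^{\beta-1}$. Balancing $h$ against $r\sqrt n\,h^2H^{\beta-1}$ gives $h\asymp H^2\asymp n^{-1/(\beta+1)}$.

## 3 Second order asymptotics for the minimax MSE

### 3.1 Main theorem

**Theorem 3.1.** *In the setup of Section 1.3, let $r>0$.*

*(a) With the infimum taken over all estimators,*
$$\inf_TR_n(T,r)=\frac{1+r^2}{4f_*^2}-(1+o(1))\,\Gamma_n.$$

*(b) The estimator $T_n$ of Section 2.2 attains this expansion.*

**Remark 3.2.**

(a) The second order term does not depend on $f_*,B,\delta,x_0$ or $\varepsilon_0$.

(b) The lower bound uses only i.i.d. contaminations and ideal distributions with finite Fisher information. The theorem therefore remains true under either restriction.

(c) The theorem does not cover $r=0$, radii varying with $n$, or $\beta\le2$.

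### 3.2 Ramifications

Theorem 3.1 follows from the next two results, with $s=r$ in the first and $w=0$ in the second. Put
$$Q(y)=\frac{y\,((\beta-1)y+2)}{\beta+1}-2,\qquad\text{so that } Q(1)=-1.$$

**Proposition 3.3.** *Let $T_n$ be tuned to $r>0$, and let $s\ge0$. Uniformly in $F\in\mathcal F$,*
$$R_n(T_n,F,s)\le\frac{1+s^2}{4f_0^2}+\frac{f_*^2}{f_0^2}\big(Q(s/r)+o(1)\big)\Gamma_n.$$
*Consequently, $\Delta_n(T_n,s)\le(Q(s/r)+o(1))\Gamma_n$.*

We have $Q<0$ on $[0,\sqrt2\,]$. For each $s\le\sqrt2\,r$ and large $n$, the estimator $T_n$ thus has a smaller maximal MSE than $M_n$ around every $F\in\mathcal F$.

**Theorem 3.4.** *Let $0<r\le r'$, $w\in[0,1]$, and $\rho=(1-w)r+wr'$. Then*
$$\inf_T\big\{(1-w)\Delta_n(T,r)+w\,\Delta_n(T,r')\big\}\ge-\Big(\frac r\rho+o(1)\Big)\Gamma_n.$$

**Corollary 3.5.** *Let $r>0$ and $\kappa\in(0,1]$. Suppose that estimators $S_n$ satisfy*
$$\limsup_n\Delta_n(S_n,r)/\Gamma_n\le-(2\kappa-\kappa^2).$$
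*Then for every $r'>r/\kappa$,*
$$\liminf_n\Delta_n(S_n,r')/\Gamma_n\ge\kappa^2\,\frac{r'}r-2\kappa.$$
*In particular, for each $r'>2r/\kappa$ we have $R_n(S_n,r')>R_n(M_n,r')$ for all large $n$.*

Every positive fraction of the optimal gain has the form $2\kappa-\kappa^2$. So without an upper bound on the radius, the sample median cannot be dominated at order $n^{-1/(\beta+1)}$ by a gain at a positive radius. We do not claim that the bound of Corollary 3.5 is attained.

## 4 Illustration of the results

Take $\beta=3$. Then
$$H=(2r/L)^{1/4}n^{-1/8},\qquad h=\frac{f_*\,n^{-1/4}}{\sqrt{2Lr^3}},\qquad\Gamma_n=\frac{n^{-1/4}}{6\sqrt{2Lr^3}}.$$
The law $\mathcal N(0,1)$ belongs to $\mathcal F$ for $f_*=(2\pi)^{-1/2}$, $x_0=\delta=1$, $B=2$ and any $L\ge0.05$. At this law, the correction term of the sample median in (1.1) is $+\pi r(1+r^2)n^{-1/2}$. That of $T_n$ is at most $-(1+o(1))\Gamma_n$.

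The table gives asymptotic bounds on $\Delta_n(\cdot,s)/\Gamma_n$.

| $s/r$ | 0 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| sample median (limit) | 0 | 0 | 0 | 0 | 0 |
| $T_n$ (upper bound) | −2 | −1 | −0.125 | 1 | 4 |
| any estimator attaining (1.2) (lower bound) | – | −1 | −0.5 | 0 | 1 |

Since $H$ decreases slowly, these limits should not be read as approximations for small samples.

## A Proofs

Throughout, $n$ is large and $C,c$ denote positive constants. We repeatedly use
$$n^{-1/2}\asymp H^{\beta+1},\qquad h\asymp H^2,\qquad \ell^jH^\beta=o(h)\ \text{ for each fixed } j.\tag{A.1}$$
The last relation holds because $\beta>2$.

### A.1 Auxiliary results

In Sections A.1–A.3 we take $\theta=0$, by translation equivariance. Since $(V_i)$ is independent of the other variables, it suffices to consider deterministic values $V_i=v_i$.

The symbols $P$ and $E$ refer to the law before thinning, under which the $X_i$ are independent. All bounds are uniform in $F\in\mathcal F$ and $(v_i)$. An event is *negligible* if its probability is $o(n^{-j})$ for every $j$. Put
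$$\tau=\ell/\sqrt n,\qquad \Omega_0=\{K\le(s+1)\sqrt n,\ |M_n|\le\tau\}.$$

**Lemma A.1.** *The complement of $\Omega_0$ is negligible. If $\Omega\subset\Omega_0$ has negligible complement and $|T-M_n|\le1$, then*
$$nE[T^2\mid K\le\varepsilon_0n]=nE[T^2;\Omega]+o(1/n).$$

*Proof.* Bernstein's inequality gives $P(K>(s+1)\sqrt n)\le e^{-c\sqrt n}$. By (1.4),
$$P(X_i>\tau)\le1-F(\tau)+s/\sqrt n\le\tfrac12-\tfrac12f_*\tau.$$
The event $M_n>\tau$ requires at least $n/2$ observations above $\tau$. By Hoeffding's inequality it has probability at most $e^{-c\ell^2}$. The event $M_n<-\tau$ is treated in the same way.

If $K\le\varepsilon_0n$ and $|M_n|>x$, then at least $(\frac12-\varepsilon_0)n$ of the $|Y_i|$ exceed $x$. For a suitable constant $x_2$ and all $x\ge x_2$, the probability of this is at most
$$2^n(Bx^{-\delta})^{(1/2-\varepsilon_0)n}=(x_2/x)^{\delta(1/2-\varepsilon_0)n}.$$
Hence $E[T^4;K\le\varepsilon_0n]\le C$. Apply the Cauchy–Schwarz inequality on $\{K\le\varepsilon_0n\}\setminus\Omega$, and note that $\{K>\varepsilon_0n\}$ is negligible. ∎

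### A.2 Proof of Proposition 2.1

Condition on $(U_i)$, with $K\le(s+1)\sqrt n$. Put $N=n-K$ and $j=\#\{i:U_i=1,\ v_i\le0\}$. Let $Y$ be the uncontaminated order statistic of rank $m-j$.

If $M_n>0$, at most $m-j-1$ uncontaminated observations lie strictly below $M_n$, so $M_n\le Y$. If $M_n<0$, at least $m-j$ of them are at most $M_n$, so $Y\le M_n$. Thus $M_n$ lies between $0$ and $Y$. On $\Omega_0$ it follows that
$$2f_0|M_n|=(1+O(\tau))\,|2F(M_n)-1|\le(1+O(\tau))\,|2F(Y)-1|.$$

The conditional law of $F(Y)$ is $\mathrm{Beta}(m-j,N+1-m+j)$, and $|2(m-j)-N-1|\le K+1$. The mean and variance of this law give
$$nE\big[(2F(Y)-1)^2\mid(U_i)\big]\le1+K^2/n+O(n^{-1/2}).$$

If all $v_i=1$, then $j=0$, and this bound is an equality up to $O(n^{-1/2})$. In that case also $M_n=Y$ on $\Omega_0$. Since $EK^2/n=s^2+O(n^{-1/2})$, Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 3.3

Put
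$$\psi^*(x)=\psi(x)+\eta k(x/H),\qquad Z=n^{-1/2}\sum_i\psi^*(X_i).$$
We bound $EZ^2$ and then compare $2f_0\sqrt n\,|T_n|$ with $|Z|$.

**Step 1: the linear term.** The function $\psi^*-\operatorname{sgn}$ is odd and supported in $[-H,H]$. By (2.2),
$$\int_0^Hx\,(\psi^*(x)-1)\,dx=-\frac{h^2}6+\eta H^2\int_0^1yk(y)\,dy=0.$$
So $\psi^*-\operatorname{sgn}$ is orthogonal to all quadratic polynomials. Since $E_F\operatorname{sgn}=0$, only the remainder in (1.4) contributes to $E_F\psi^*$. Using (2.1) and (A.1),
$$\sqrt n\,|E_F\psi^*|\le2L\sqrt n\Big(h^{\beta+1}+\frac{\eta H^{\beta+1}}{\beta+1}\Big)=\frac{2r\eta}{\beta-1}+o(h).$$
Furthermore $|\psi^*|\le1+\eta$, and
$$E_F(\psi^*)^2=E_F\psi^2+O(\eta H)=1-\tfrac43f_0h+o(h).$$
By independence,
$$\operatorname{Var}Z\le E_F(\psi^*)^2+O(n^{-1/2}),\qquad|EZ|\le s(1+\eta)+\sqrt n\,|E_F\psi^*|.$$
Together with (2.2) and $f_0\ge f_*$, this yields
$$
\begin{aligned}
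EZ^2&\le1+s^2-\tfrac43f_0h+2s\eta\Big(s+\frac{2r}{\beta-1}\Big)+o(h)\\
&\le1+s^2+\tfrac23f_*h\,Q(s/r)+o(h).
\end{aligned}\tag{A.2}
$$
By Hoeffding's inequality, $|Z|\le f_*\ell$ outside a negligible event.

**Step 2: the pilot estimator.** We have $\int k'=0$, and $f=f_0+O(H)$ on $[-H,H]$. Hence $|E_Fk'(X/H)|\le C\ell H^2$. The contamination changes this expectation by at most $C\ell/\sqrt n$. By Hoeffding's inequality, outside a negligible event,
$$\Big|\sum_ik'(X_i/H)\Big|\le C(n\ell H^2+\ell^2\sqrt n).$$
If also $|M_n|\le\tau$, Taylor's formula gives
$$
\begin{aligned}
\Big|\frac{\Psi(0)}{\sqrt n}-Z\Big|&\le\frac{C\eta}{\sqrt n}\Big\{\frac\tau H\,(n\ell H^2+\ell^2\sqrt n)+n\ell^2\frac{\tau^2}{H^2}\Big\}\\
&\le C\eta\Big(\ell^2H+\frac{\ell^4}{\sqrt n\,H^2}\Big)=o(h).
\end{aligned}\tag{A.3}
$$

**Step 3: the slope of $\Psi$.** The function $\Psi$ is piecewise linear, with
$$-\Psi'(t)=h^{-1}\#\{i:|X_i-t|<h\}$$
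except at finitely many points. Contaminated observations can only increase this count.

For $|t|\le\tau$, the interval $(t-h,t+h)$ contains one of the intervals
$$I_j=\Big(\frac{j+1}n-h,\ \frac{j-1}n+h\Big),\qquad j\in\mathbb Z,\ |j|\le n\tau+1.$$
The number of uncontaminated observations in $I_j$ is binomial with mean
$$2nf_0h\,\big(1+O(\tau+h^2+(nh)^{-1})\big).$$
By Bernstein's inequality, outside a negligible event all these counts are within $\ell\sqrt{nh}$ of their means. Since $(nh)^{-1/2}\asymp H^\beta$, relation (A.1) gives
$$-\Psi'(t)\ge2nf_0\,(1-o(h))\qquad\text{for almost all }|t|\le\tau.\tag{A.4}$$

**Step 4: conclusion.** Let $\Omega$ be $\Omega_0$ with the negligible events above removed. On $\Omega$ we have $|\Psi(0)|\le(f_*\ell+o(1))\sqrt n$. By (A.4), all zeros of $\Psi$ therefore lie in $(-\tau,\tau)$. As $2\tau<h$, we have $T_n=\hat t$.

Now (A.3) and (A.4) give, on $\Omega$,
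$$2f_0\sqrt n\,|T_n|\le(1+o(h))\,\big(|Z|+o(h)\big),$$
with nonrandom remainders. By Lemma A.1,
$$4f_0^2\,nE[T_n^2\mid K\le\varepsilon_0n]\le EZ^2+o(h).$$
Insert (A.2) and $\Gamma_n=h/(6f_*)$ to obtain the first assertion. The resulting bound is $(f_*/f_0)^2$ times a positive number not depending on $F$, which gives the second. ∎

### A.4 Proof of Theorem 3.4

Multiplying the observations by $2f_*$ replaces $L$ by $L(2f_*)^{-\beta-1}$. It multiplies both the risks and $\Gamma_n$ by $(2f_*)^2$. We may therefore assume $f_*=1/2$ and $x_0<1$. After this rescaling, the upper bound on $f_0$ exceeds $1/2$, the bounds on $|f_1|$ and $|f_2|$ are positive, and the moment bound exceeds $1$.

The least favorable family has two parameters. A sign $\sigma$ selects the contaminated side and the sign of the concealed slope. A continuous parameter $t$ moves the median over a range much wider than $n^{-1/2}$.

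#### A.4.1 The least favorable family

Fix $x_1\in(x_0,1)$ and $L'\in(0,L)$. Let $p$ be a symmetric, compactly supported density that equals $1/2$ on $[-x_1,x_1]$, has finite Fisher information, and satisfies the moment bound strictly. A slightly smoothed uniform density on $[-1,1]$ will do. Inner products and norms are those of $L_2(p)$. Fix a bounded Lipschitz function $z\ge0$, supported in $(x_1,\infty)$, with $E_pz=1$.

From now on, $H$ is given by (2.1) with $L'$ in place of $L$. Put
$$a=L'H^{\beta-1},\qquad h=\frac1{2a\rho\sqrt n}=\frac{(\beta-1)H^2}{2(\beta+1)r\rho},\qquad A=\frac\ell H,\qquad\zeta=\ell H^\beta.$$
The relations (A.1) still hold, and $A/\sqrt n\asymp\zeta=o(h)$.

Let $\psi$ be Huber's score at this scale $h$, and let $u$ be Huber's score at scale $\ell H$. A superscript $\perp$ denotes the component orthogonal to $u$. Define
$$d=\frac{\psi^\perp}\rho,\qquad W(x)=2\operatorname{sgn}(x)\,\big(a(|x|-h)-L'|x|^\beta\big)_+,\qquad\mu=E_p|W|.$$
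The functions $u,d,W$ are odd. The function $d$ is bounded uniformly in $n$, and $|W|\le2aH=O(H^\beta)$. Moreover,
$$\chi:=\|d\|^2\le\rho^{-2}\|\psi-u\|^2\le C\ell H,\qquad\mu\le2\int_0^H(ax-L'x^\beta)\,dx=\frac r{\sqrt n}.\tag{A.5}$$

For $|t|\le A$ and $\sigma=\pm1$, consider the probability density
$$g_{t,\sigma}=p\,\Big(\gamma_t+\frac{\sigma d}{\sqrt n}\Big),\qquad\gamma_t=1-\mu+|W|+\frac{tu}{\sqrt n}=1+O(\zeta).$$

Let $s\in\{r,r'\}$ and $\varepsilon=s/\sqrt n$. By (A.5), the function
$$p(x)\,\big\{|W(x)|-\sigma W(x)+(\varepsilon-\mu)z(-\sigma x)\big\}$$
is nonnegative, and its integral is $\varepsilon$. Subtracting it from $g_{t,\sigma}$ shows that $g_{t,\sigma}$ is an $\varepsilon$-contamination of the density
$$f_{t,\sigma,s}(x)=\frac{p(x)}{1-\varepsilon}\Big\{1-\mu+\sigma W(x)+\frac{tu(x)+\sigma d(x)}{\sqrt n}-(\varepsilon-\mu)z(-\sigma x)\Big\}.\tag{A.6}$$
The expression in braces is Lipschitz and tends uniformly to $1$. So (A.6) is positive where $p$ is, and has finite Fisher information. The observed density $g_{t,\sigma}$ does not depend on $s$.

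#### A.4.2 The median and the Taylor condition

Write $f=f_{t,\sigma,s}$. All estimates below are uniform in $(t,\sigma,s)$. Since $1/(\rho\sqrt n)=2ah$,
$$W(x)+\frac{\psi(x)}{\rho\sqrt n}=2ax-2\operatorname{sgn}(x)\min\{a(|x|-h)_+,\,L'|x|^\beta\}.$$

After this combination, $u$ appears in the braces of (A.6) with a coefficient of size $O(\zeta)$. On $[-\ell H,\ell H]$ we have $u(x)=x/(\ell H)$. Elsewhere $u$ differs from this linear function by at most $(|x|/(\ell H))^\beta$. Also $\zeta(\ell H)^{-\beta}=\ell^{1-\beta}\to0$.

Consequently, on $[-x_1,x_1]$,
$$f(x)=\frac{1-\mu}{2(1-\varepsilon)}+bx+e(x),\qquad b=O(H^{\beta-1}),\tag{A.7}$$
where $e=0$ on $[-h,h]$ and $|e(x)|\le(L'+o(1))|x|^\beta$.

Put $\alpha=\langle u,\operatorname{sgn}\rangle$. Integrating (A.6) over the negative half-line gives
$$\frac12-F(0)=\frac{\alpha t+\sigma\,(s+\langle d,\operatorname{sgn}\rangle)}{2\sqrt n\,(1-\varepsilon)}=O(\zeta).$$
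By (A.7), the median therefore satisfies $\theta=O(\zeta)=o(h)$. Between $0$ and $\theta$, the density equals $\frac12+O(n^{-1/2}+\zeta H^{\beta-1})$. Since
$$A\,(n^{-1/2}+\zeta H^{\beta-1})=O(\ell H^\beta+\ell^2H^{2\beta-2})=o(h),$$
we obtain
$$\sqrt n\,\theta=\alpha t+\sigma\,(s+\langle d,\operatorname{sgn}\rangle)+o(h).\tag{A.8}$$

Because $e$ vanishes on $[-h,h]$ and $\theta=o(h)$, we also have
$$|e(x)|\le(L'+o(1))\,|x-\theta|^\beta\qquad(|x|\le x_1).$$
So the Taylor condition holds at $\theta$, with $f_1=b\to0$, $f_2=0$ and $f_0=\frac12+o(H^3)$. The moment bound holds for large $n$.

It remains to ensure $f_0\ge1/2$. For this, divide the observations by $1+H^3$. The resulting distributions belong to $\mathcal F$, since $L'<L$ and $x_0<x_1$. This rescaling multiplies the minimal risks below by $1-o(h)$, so we suppress it.

#### A.4.3 A bound for the Bayes risk

Give $t$ the prior density $\omega(t)=A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. Its Fisher information is $\pi^2/A^2=o(h)$. Let $\sigma$ be an independent fair sign. Given $(t,\sigma)$, let the observations be i.i.d. with density $g_{t,\sigma}$. Put
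$$D=\rho+\langle d,\operatorname{sgn}\rangle.$$

**Lemma A.2.** *Uniformly over all bounded statistics $S$,*
$$E(S-\alpha t-\sigma D)^2\ge1+\rho^2-\frac h3-o(h).$$

*Proof.* Let $G_\pm$ be the $n$-fold product densities of $g_{t,\pm1}$. Put $\bar G=(G_++G_-)/2$ and $\Lambda=\log(G_+/G_-)$. Then $E[\sigma\mid X,t]=\tanh(\Lambda/2)$. With $\phi=\alpha t+D\tanh(\Lambda/2)$,
$$E(S-\alpha t-\sigma D)^2=D^2\,E\operatorname{sech}^2(\Lambda/2)+E(S-\phi)^2.\tag{A.9}$$

*First term.* Since $\chi$ may be much larger than $h$, we need this term up to an error $O(\chi^3)$. For fixed $j$,
$$(1+y)^{(1+j)/2}(1-y)^{(1-j)/2}=1+jy+\tfrac12(j^2-1)y^2+O(|y|^3).$$
Insert $y=d/(\gamma_t\sqrt n)$ and integrate against $p\gamma_t$. The linear term vanishes because $E_pd=0$. Raising the result to the $n$th power, and averaging over $\pm j$, gives
$$\int\sqrt{G_+G_-}\,\cosh(j\Lambda/2)=e^{(j^2-1)\chi/2}+O(\zeta+n^{-1/2}),\qquad j=0,1,2,3,\tag{A.10}$$
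uniformly in $t$.

Now let $y=\cosh(\Lambda/2)$. Since $(y-1)^4/y\ge0$,
$$\frac1y\ge4-6y+4y^2-y^3=6-\tfrac{27}4\cosh\tfrac\Lambda2+2\cosh\Lambda-\tfrac14\cosh\tfrac{3\Lambda}2.$$
We have $\bar G=y\sqrt{G_+G_-}$, so $E[\operatorname{sech}^2(\Lambda/2)\mid t]=\int\sqrt{G_+G_-}\,/y$. By (A.10),
$$
\begin{aligned}
E\operatorname{sech}^2(\Lambda/2)&\ge6e^{-\chi/2}-\tfrac{27}4+2e^{3\chi/2}-\tfrac14e^{4\chi}-o(h)\\
&=1-\chi+\chi^2+O(\chi^3)-o(h)\\
&=\frac1{1+\chi}-o(h).
\end{aligned}\tag{A.11}
$$
The last step uses $\chi^3\le C\ell^3H^3=o(h)$.

*Second term.* The prior $\omega$ vanishes at $\pm A$. Integration by parts in $t$ therefore gives
$$E\big[(S-\phi)\,\partial_t\log(\omega\bar G)\big]=E\,\partial_t\phi.$$
Each of $G_\pm$ has Fisher information in $t$ equal to
$$E_p\frac{u^2}{\gamma_t\pm d/\sqrt n}=\|u\|^2+O(\zeta).$$
By convexity, the information of $\bar G$ is at most $\|u\|^2+O(\zeta)$. The Cauchy–Schwarz inequality then yields
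$$E(S-\phi)^2\ge\frac{(E\,\partial_t\phi)^2}{\|u\|^2+o(h)}.$$

Next, $|\partial_t\phi-\alpha|\le\frac12|D|\,|\partial_t\Lambda|$, and
$$\partial_t\Lambda=-\frac2n\sum_{i=1}^n\frac{ud}{\gamma_t^2-d^2/n}(X_i).$$
Given $(t,\sigma)$, the summands are i.i.d. and bounded. Their mean is
$$E_p\frac{ud}{\gamma_t-\sigma d/\sqrt n}=\langle u,d\rangle+O(\zeta)=O(\zeta),$$
because $d\perp u$. Hence $E|\partial_t\Lambda|=O(\zeta+n^{-1/2})=o(h)$. As $D$ is bounded and $\|u\|\to1$,
$$E(S-\phi)^2\ge\frac{\alpha^2}{\|u\|^2}-o(h)=1-\|\operatorname{sgn}^\perp\|^2-o(h).\tag{A.12}$$

*Combination.* By the definitions of $D$ and $d$,
$$\frac{D^2}{1+\chi}\ge2\rho D-\rho^2(1+\chi)=\rho^2+2\langle\psi^\perp,\operatorname{sgn}^\perp\rangle-\|\psi^\perp\|^2.$$
With (A.11) and (A.12), the right-hand side of (A.9) is thus at least
$$1+\rho^2-\|(\operatorname{sgn}-\psi)^\perp\|^2-o(h).$$
Finally,
$$\|(\operatorname{sgn}-\psi)^\perp\|^2\le\|\operatorname{sgn}-\psi\|^2=\int_0^h(1-x/h)^2\,dx=\frac h3.\qquad∎$$

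#### A.4.4 Conclusion

All medians in the family lie in $[-1,1]$. We may therefore truncate $T$ to this interval and, by Jensen's inequality, assume that it is nonrandomized. The standardized loss is then at most $4n$. Removing the conditioning on $K\le\varepsilon_0n$ increases each risk by at most $4nP(K>\varepsilon_0n)=o(h)$.

Independently of $(t,\sigma)$, let $s=r'$ with probability $w$ and $s=r$ otherwise, so that $Es=\rho$. The observations are independent of $s$. By Lemma A.2,
$$
\begin{aligned}
E\big(\sqrt n\,T-\alpha t-\sigma(D+s-\rho)\big)^2&=E(\sqrt n\,T-\alpha t-\sigma D)^2+\operatorname{Var}s\\
&\ge1+Es^2-\frac h3-o(h).
\end{aligned}
$$
By (A.8) and Minkowski's inequality, the same lower bound holds for $nE(T-\theta)^2$. Therefore, uniformly in $T$,
$$(1-w)\Delta_n(T,r)+w\,\Delta_n(T,r')\ge-\frac h3-o(h).$$
Here
$$\frac h3=\frac r\rho\Big(\frac L{L'}\Big)^{2/(\beta+1)}\Gamma_n.$$
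Divide by $\Gamma_n$, let $n\to\infty$, and then let $L'\uparrow L$. ∎

### A.5 Proof of Corollary 3.5

First let $\kappa<1$, and choose $w\in(0,1)$ such that $\rho=r/\kappa$. The affine function $\lambda(y)=\kappa^2y-2\kappa$ satisfies
$$(1-w)\lambda(1)+w\lambda(r'/r)=\lambda(1/\kappa)=-\frac r\rho.$$
By assumption, $\limsup\Delta_n(S_n,r)/\Gamma_n\le\lambda(1)$. Theorem 3.4 then gives $\liminf\Delta_n(S_n,r')/\Gamma_n\ge\lambda(r'/r)$.

The assumption for $\kappa=1$ implies the assumption for every smaller $\kappa$, so that case follows by letting $\kappa\uparrow1$. The comparison with $M_n$ follows from Proposition 2.1. ∎
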